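# A polygon paradox for optimal control problems with constraints on the gradient of the state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of Poisson's equation under a pointwise bound on the gradient of the state, with controls in $L^r$ and $r$ larger than the dimension. A smooth domain is approximated by polytopes that converge together with their normals. We show that the limit problem forces the normal derivative of the state to vanish on the limit set of the reentrant corners or edges. For suitable data the limit is therefore wrong for evenly inscribed polygons in every nonconvex planar domain, and for a standard polyhedral approximation of the ball.

For evenly inscribed polygons we then vary simultaneously the side length $\ell$, the mesh size $h$ at the corners, and a Moreau-Yosida parameter $\gamma$. For linear elements on quasi-uniform or slowly graded meshes, the limit problem contains the additional constraint $|\partial_\nu u|\le \exp(-\tau\kappa^-/\pi)$. Here $\kappa^-$ is the negative part of the boundary curvature and $\tau$ is the limit of $\ell\,|\log\max(h,\gamma^{-1/2})|$.

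**Mathematics Subject Classification (2020).** 49M25, 49J45, 65N12, 65N30.

**Keywords.** Gradient state constraints, domain approximation, reentrant corners, finite elements, Moreau-Yosida regularization.

## 1. Introduction

This article deals with the replacement of a curved domain by a polygonal one in optimal control problems with the state constraint $|\nabla u|\le1$. Such constraints model bounds on stresses or heat fluxes. These bounds matter particularly at holes and fillets, where the boundary is concave.

On smooth domains, existence and optimality conditions were obtained in [4]. Finite element error estimates for smooth or convex domains can be found in [6, 11], and Moreau-Yosida regularization is treated in [8]. Wollner [16] showed that the problem remains well posed on a nonconvex polygon. There the constraint excludes the corner singularities, so each reentrant corner imposes a hidden linear condition on the control. In [17] he proved convergence rates on a fixed polygon for a finite element method that does not impose these conditions.

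A polygon inscribed in a smooth nonconvex domain has many reentrant corners. As its sides shrink, each singularity becomes weaker, but the number of hidden conditions grows. We ask what remains of these conditions in the limit. To our knowledge this question has not been studied.

For the exact solutions, the conditions turn into an additional Neumann condition on the concave part of the boundary. This can change the optimal value by an arbitrarily large factor, even if the constraint is inactive in the original problem. For the discretized or regularized problems in the plane, we find an explicit one-parameter family of limits that joins the original problem to this one.

The closest earlier results concern the plate paradox [2], and in particular the work of Maz'ya and Nazarov [9] on plates with polygonal holes and on limits with clamped edges. Recent remedies are given in [3, 14]. In that setting the solutions of the boundary value problem itself have the wrong limit. In ours the state equation is stable, and the effect is caused by the constraint. The paradox for Dirichlet control in [5] concerns orders of convergence towards the correct solution.

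Section 2 introduces the problems. In Section 3 we identify the limit of the exact solutions in any dimension. Section 4 derives a pointwise asymptotic formula for the gradient of finite element solutions on inscribed polygons. In Section 5 we use it to find the joint limit in the side length, the mesh size and the penalty parameter. We identify limits and do not claim rates of convergence for the optimal controls.

## 2. Problem formulation

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\nu$. Fix an open ball $D\supset\overline\Omega$, a number $r>N$, and $u^d\in L^2(D)$. Put $Q=L^r(D)$ and $\beta=1-N/r$. States are extended by zero, and $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(D)$.

For $q\in Q$ let $u=Sq\in H^1_0(\Omega)$ solve
$$-\Delta u=q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma. \tag{2.1}$$
The operator $S$ is bounded into $W^{2,r}(\Omega)\subset C^{1,\beta}(\overline\Omega)$, and hence compact into $C^1(\overline\Omega)$. For $\psi\colon\Gamma\to[0,1]$ we consider
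$$
\begin{aligned}
&\text{Minimize } J(q,u):=\tfrac12\|u-u^d\|^2+\tfrac1r\|q\|_Q^r,\\
&\text{such that } u=Sq,\quad |\nabla u|\le1\text{ in }\overline\Omega,\quad |\partial_\nu u|\le\psi\text{ on }\Gamma.
\end{aligned}\tag{$P_\psi$}
$$
The original problem is $(P_1)$. The feasible controls form a closed convex set containing $0$, so $(P_\psi)$ has a unique solution $(\overline q_\psi,\overline u_\psi)$. The optimal control vanishes outside $\Omega$. For compact $K\subset\Gamma$, we let $\psi_K=0$ on $K$ and $\psi_K=1$ elsewhere.

We need two simple facts about these problems.

**Lemma 2.1.** *Suppose that $z=|q|^{r-2}q\in C_c^\infty(\Omega)$ and $u^d=Sq-\Delta z$. Then $q$ minimizes $J(q,Sq)$ over all of $Q$. Such controls are dense in $L^r(\Omega)$.*

*Proof.* The optimality condition $|q|^{r-2}q=S(u^d-Sq)$ holds. Density follows because $q\mapsto|q|^{r-2}q$ is a homeomorphism from $L^r$ onto $L^{r/(r-1)}$. □

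**Lemma 2.2.** *The control $\overline q_{\psi_K}$ is a limit in $Q$ of controls $q$ such that $q=0$ outside $\Omega$, $Sq=0$ near $K$, and $\|\nabla Sq\|_\infty<1$.*

*Proof.* Let $u\in W^{2,r}(\mathbb R^N)$ extend $\overline u_{\psi_K}|_\Omega$. Both $u$ and $\nabla u$ vanish on $K$. Choose smooth $\eta_\delta$ with $|\nabla^j\eta_\delta|\le c\delta^{-j}$, $j\le2$, which vanishes near $K$ and equals one outside the $\delta$-neighborhood of $K$. Cover this neighborhood by balls $B$ of radius $2\delta$ with centers in $K$ and bounded overlap. Morrey's inequality gives
$$\delta^{-2}\|u\|_{L^r(B)}+\delta^{-1}\|\nabla u\|_{L^r(B)}\le c\|\nabla^2u\|_{L^r(B)}.$$
The measure of the union of these balls tends to zero. Thus $\eta_\delta u\to u$ in $W^{2,r}(\Omega)$ and in $C^1(\overline\Omega)$. Take $q=-t\Delta(\eta_\delta u)$ in $\Omega$, with $t<1$ close to one and then $\delta$ small. □

### 2.1. Approximation of the domain

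Throughout, $n$ is sufficiently large and $c$ denotes positive constants independent of $n$.

**Assumption 2.1.** The domains $\Omega_n$ are Lipschitz polytopes, not necessarily convex. The symmetric difference $\Omega_n\triangle\Omega$ lies in the $\delta_n$-neighborhood of $\Gamma$, where $\delta_n\to0$. Each $x_0\in\Gamma$ has a neighborhood in which
$$\Omega=\{x_N>f(x')\},\qquad \Omega_n=\{x_N>f_n(x')\},\qquad f_n\to f\text{ in }W^{1,\infty},$$
in Cartesian coordinates with origin $x_0$ and $e_N=-\nu(x_0)$.

Let $K_n$ be the union of the closed $(N-2)$-dimensional faces of $\Omega_n$ with interior angle larger than $\pi$. For compact $K\subset\Gamma$ we write $K_n\to K$ if $\min(1,\operatorname{dist}(\cdot,K_n))$ converges uniformly to $\min(1,\operatorname{dist}(\cdot,K))$. Empty sets are allowed, and a convergent subsequence always exists.

In the plane we are mainly interested in *evenly inscribed* polygons.

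**Assumption 2.2.** We have $N=2$, and $\partial\Omega_n$ is obtained by joining consecutive points of a finite set $\mathcal V_n\subset\Gamma$. The arcs between these points have length $\ell_n(1+o(1))$ uniformly, where $\ell_n\to0$.

Then Assumption 2.1 holds with $\delta_n=c\ell_n^2$. Let $\kappa$ be the curvature of $\Gamma$, positive for a disc, and let $\kappa^-=\max(-\kappa,0)$. By Taylor expansion, the interior angle at $a\in\mathcal V_n$ is $\omega_a=\pi-\ell_n(\kappa(a)+o(1))$. Hence, uniformly in $a$,
$$\lambda_a:=\frac{\pi}{\omega_a}=1+\ell_n\Big(\frac{\kappa(a)}\pi+o(1)\Big). \tag{2.2}$$
Moreover, $\omega_a\le\pi$ if $\kappa\ge0$ on both arcs adjacent to $a$. Consequently
$$K_n\to K=\overline{\{\kappa<0\}}, \tag{2.3}$$
and this set is empty exactly when $\Omega$ is convex.

### 2.2. Discretization and regularization

Given a closed subspace $V_n\subset H_0^1(\Omega_n)$, define $S_nq\in V_n$ by
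$$(\nabla S_nq,\nabla\varphi)=(q,\varphi)\qquad\forall\varphi\in V_n.$$
For $\gamma_n\in(0,\infty]$ we consider
$$\underset{q\in Q}{\text{Minimize}}\ \ J(q,S_nq)+\Phi_n(q),\qquad \Phi_n(q)=\frac{\gamma_n}2\|(|\nabla S_nq|-1)^+\|^2. \tag{2.4}$$
Here $\infty\cdot0=0$, so $\gamma_n=\infty$ imposes the constraint exactly. The functional is strictly convex, coercive and lower semicontinuous, and has a unique minimizer $\overline q_n$.

We say that (2.4) *converges to* $(P_\psi)$ if $\overline q_n\to\overline q_\psi$ in $Q$, $S_n\overline q_n\to\overline u_\psi$ in $H^1(D)$, and the optimal values converge.

In Sections 4 and 5 we use the following spaces.

**Assumption 2.3.** The space $V_n$ consists of the continuous piecewise linear functions with zero boundary values on a triangulation of $\Omega_n$. The triangulations are uniformly shape regular. There are $0<h_n\le H_n\le\ell_n$, $0\le\mu_n\to0$, and $c_0\ge1$ such that every triangle $T$ satisfies
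$$c_0^{-1}\sigma_n\le\operatorname{diam}T\le c_0\sigma_n\ \text{ on }T,\qquad \sigma_n(x)=\min\big(H_n,\ h_n+\mu_n\operatorname{dist}(x,\mathcal V_n)\big).$$
We also admit $V_n=H^1_0(\Omega_n)$, and then set $h_n=H_n=\mu_n=0$.

Quasi-uniform meshes correspond to $\mu_n=0$. Let $I_n$ be the nodal interpolation. For affine $v$, smooth $\eta$ and $p\in\{2,\infty\}$, the interpolation estimate gives the superapproximation property, compare [10],
$$\|\nabla(\eta v-I_n(\eta v))\|_{L^p(T)}\le c\operatorname{diam}(T)\big(\|\nabla\eta\|_{L^\infty(T)}\|\nabla v\|_{L^p(T)}+\|\nabla^2\eta\|_{L^\infty(T)}\|v\|_{L^p(T)}\big). \tag{2.5}$$
If $h_n=0$, all interpolation operators are understood to be the identity and all element diameters to be zero.

Both convergence theorems will follow from the usual $\Gamma$-convergence argument.

**Lemma 2.3.** *Problem (2.4) converges to $(P_\psi)$ if the following hold, the first two along every subsequence.*

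*(a) If $q_n\rightharpoonup q$ in $Q$, then $S_nq_n\to Sq$ in $H^1(D)$.*

*(b) If in addition $\Phi_n(q_n)$ is bounded, then $q$ is feasible for $(P_\psi)$.*

*(c) The control $\overline q_\psi$ is a limit of controls $q$ for which there are $q_n\to q$ in $Q$ with $\Phi_n(q_n)\to0$.*

*Proof.* Comparison with $q=0$ shows that $\overline q_n$ is bounded. By (a) and (c), the upper limit of the optimal values is at most $J(\overline q_\psi,\overline u_\psi)$. By (a), (b) and weak lower semicontinuity, every weak accumulation point of $\overline q_n$ solves $(P_\psi)$. Hence $\overline q_n\rightharpoonup\overline q_\psi$, the states and the optimal values converge, and $\|\overline q_n\|_Q\to\|\overline q_\psi\|_Q$. Uniform convexity of $Q$ gives strong convergence. □

## 3. Analysis of the domain approximation

In this section Assumption 2.1 holds, $K_n\to K$, $V_n=H^1_0(\Omega_n)$ and $\gamma_n=\infty$. Thus (2.4) is the exact constrained problem on $\Omega_n$. We first note that the state equation is stable.

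**Lemma 3.1.** *We have $\|S_nq-Sq\|_\infty\le c\delta_n\|q\|_Q$, and condition (a) of Lemma 2.3 holds.*

*Proof.* By linearity we may assume $q\ge0$. Let $u^-$ and $u^+$ solve (2.1) on the inner and outer parallel domains $\Omega^-$ and $\Omega^+$ at distance $\delta_n$. Both $S_nq$ and $Sq$ lie between $u^-$ and $u^+$. The parallel domains are uniformly smooth, so $\|\nabla u^+\|_\infty\le c\|q\|_Q$. Hence $u^+-u^-\le c\delta_n\|q\|_Q$ outside $\Omega^-$, and the maximum principle gives the same bound inside.

If $q_n\rightharpoonup q$, it follows that $S_nq_n\to Sq$ uniformly. Then $\|\nabla S_nq_n\|^2=(q_n,S_nq_n)\to\|\nabla Sq\|^2$, which proves (a). □

To pass to the limit in the hidden conditions, we use the following case of the boundary Harnack inequality [12, Theorem 1.2]. There are $L_0,\alpha,c>0$, depending only on $N$ and $r>N$, with this property. Let $G$ be the epigraph of a function with Lipschitz constant less than $L_0$, and let $0\in\partial G$. Suppose that $u$ and $v$ vanish on $\partial G\cap B_1$, that $\Delta u\in L^r(G\cap B_1)$, and that $v$ is positive and harmonic in $G\cap B_1$. Then
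$$\|u/v\|_{C^{0,\alpha}(\overline G\cap B_{1/2})}\le \frac{c}{v(e_N/2)}\big(\|u\|_{L^\infty(G\cap B_1)}+\|\Delta u\|_{L^r(G\cap B_1)}\big). \tag{3.1}$$

**Lemma 3.2.** *Let $q_n\rightharpoonup q$, and suppose that each $u_n=S_nq_n$ has a bounded gradient. Then $u=Sq$ satisfies $\nabla u=0$ on $K$.*

*Proof.* Let $x_0\in K$, and choose $y_n\to x_0$ in the relative interiors of reentrant faces. Fix $0\le g\in C_c^\infty(\Omega)$ with $g\ne0$, and put $v_n=S_ng$ and $v=Sg$.

For a small fixed $\rho$, the rescaled inequality (3.1) applies in $B(y_n,\rho)$. By Lemma 3.1, the functions $u_n$ are uniformly bounded and $v_n(y_n+\rho e_N/2)\to v(x_0+\rho e_N/2)>0$. Thus $u_n/v_n$ is bounded in $C^{0,\alpha}(\overline\Omega_n\cap B(y_n,\rho/2))$ independently of $n$.

Near $y_n$, the domain $\Omega_n$ is a wedge of angle $\omega>\pi$. Let $z$ be a complex coordinate in its cross section, with $0<\arg z<\omega$. Applying (3.1) in a ball depending on $n$ gives $\operatorname{Im}z^{\pi/\omega}\le C_nv_n$ near $y_n$. On the bisector of the wedge we therefore have $|u_n|/v_n\le C_n'|z|^{1-\pi/\omega}$. Hence $u_n/v_n$ vanishes at $y_n$, and
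$$|u_n(x)|\le c|x-y_n|^\alpha v_n(x)\qquad\text{in }B(y_n,\rho/2).$$
In the limit, $|u(x)|\le c|x-x_0|^{\alpha}v(x)\le c|x-x_0|^{1+\alpha}$. This proves the assertion. □

Away from $K$, the approximation does not increase the gradient.

**Lemma 3.3.** *Let $u_n=S_nq$ and $u=Sq$. If $x_n\in\Omega_n$ and $x_n\to x_0\in\overline\Omega\setminus K$, then $\limsup|\nabla u_n(x_n)|\le|\nabla u(x_0)|$.*

*Proof.* For $x_0\in\Omega$ this follows from Lemma 3.1, since $u_n-u$ is harmonic near $x_0$.

Let $x_0\in\Gamma$ and $A=|\nabla u(x_0)|$. In a fixed neighborhood of $x_0$ there are no reentrant faces, so the piecewise affine functions $f_n$ are convex there. Fix a small $\rho>0$. For $y\in\partial\Omega_n\cap B(x_0,\rho)$, let $e_y$ be the inner unit normal of a local supporting hyperplane at $y$, and put $t(x)=(x-y)\cdot e_y$. For large $n$ we have $|e_y-e_N|\le c\rho$ and $|y_N|\le c\rho^2$. Taylor expansion of $u$ and Lemma 3.1 then give
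$$|u_n|\le At+c_1\rho^{1+\beta}\qquad\text{in }\Omega_n\cap B(y,\rho),$$
with $c_1$ independent of $\rho$.

On the half ball $B(y,\rho)\cap\{t>0\}$, solve $-\Delta w=|q|$ with $w=0$ on the flat boundary and $w=c_1\rho^{1+\beta}$ on the curved boundary. Odd reflection and interior estimates yield $0\le w\le c\rho^\beta t$ on the half ball of radius $\rho/2$. The maximum principle gives $|u_n|\le At+w$ in $\Omega_n\cap B(y,\rho)$. Taking for $y$ a nearest boundary point, we conclude that
$$|u_n|\le(A+c\rho^\beta)\operatorname{dist}(\cdot,\partial\Omega_n)\qquad\text{in }\Omega_n\cap B(x_0,\rho/8).$$

Now let $d_n=\operatorname{dist}(x_n,\partial\Omega_n)$ and $U_n(z)=u_n(x_n+d_nz)/d_n$. The rescaled domains converge to $\{z_N>-1\}$, and on them $\|\Delta U_n\|_{L^r}\le d_n^\beta\|q\|_Q$. Every subsequence therefore has a further subsequence converging in $C^1_{\rm loc}$ to a harmonic function $U$ with $|U|\le(A+c\rho^\beta)(z_N+1)$. By reflection and Liouville's theorem, $U$ is a multiple of $z_N+1$. Since $\nabla u_n(x_n)=\nabla U_n(0)$, we obtain $\limsup|\nabla u_n(x_n)|\le A+c\rho^\beta$. Let $\rho\to0$. □

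We can now identify the limit.

**Theorem 3.1.** *Let Assumption 2.1 hold and let $K_n\to K$. Then the exact constrained problems on $\Omega_n$ converge to $(P_{\psi_K})$, that is, to the original problem with the additional condition*
$$\partial_\nu u=0\quad\text{on }K.$$

*Proof.* Conditions (a) and (b) of Lemma 2.3 follow from Lemmas 3.1 and 3.2. For (c), take $q$ as in Lemma 2.2, and put $u=Sq$ and $v_n=S_nq$. Choose
$$\eta\in C_c^\infty(\mathbb R^N\setminus K),\qquad 0\le\eta\le1,\qquad \eta=1\text{ near }\operatorname{supp}u. \tag{3.2}$$
Then $\eta v_n=S_nq_n$ for $q_n=q-2\nabla\eta\cdot\nabla v_n-v_n\Delta\eta$. By Lemmas 3.1 and 3.3, $v_n$ and $\nabla v_n$ tend to zero uniformly on $\Omega_n\cap\operatorname{supp}\nabla\eta$. Thus $q_n\to q$. The same lemmas give $\limsup\|\nabla(\eta v_n)\|_\infty\le\|\nabla u\|_\infty<1$, so $\Phi_n(q_n)=0$ for large $n$. □

**Corollary 3.1.** *In the setting of Theorem 3.1, the problems converge to $(P_1)$ for every $u^d$ if and only if $K=\emptyset$. Under Assumption 2.2 this means that $\Omega$ is convex.*

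*If $K\neq\emptyset$, then for every $M>1$ there is $u^d$ such that $\|\nabla\overline u_1\|_\infty\le1/M$ and the limit of the optimal values is at least $M$ times the positive optimal value of $(P_1)$.*

*Proof.* In view of (2.3), only the last statement needs proof. Take $q$ and $z$ as in Lemma 2.1 with $z\ge0$, $z\ne0$, and put $u=Sq$. For $u^d=tu-t^{r-1}\Delta z$ and small $t>0$, the solution of $(P_1)$ is $(tq,tu)$. Its cost is positive and at most $ct^r$.

Suppose that the solutions $(q_t,u_t)$ of $(P_{\psi_K})$ had cost $O(t^r)$ along a sequence $t\to0$. Then $q_t/t$ would be bounded in $Q$. Since $r>2$, we would have $u_t/t\to u$ in $L^2$, and hence in $C^1(\overline\Omega)$. This gives $\partial_\nu u=0$ on $K$, contrary to Hopf's lemma. The ratio of the two optimal values therefore tends to infinity. □

In three dimensions, convexity of $\Omega$ does not prevent the paradox.

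**Example 3.1.** Divide each face of $[-1,1]^3$ into squares of side $\ell=2/n$, and cut all squares of a face by parallel diagonals. Project the nodes radially onto the unit sphere. The resulting polyhedra have shape regular faces and satisfy Assumption 2.1 for the unit ball.

Parametrize the image of one face by $X(x,y)=(x,y,1)/\sqrt{1+x^2+y^2}$, with diagonals in the direction $(1,1)$. Let $X_{00},X_{10},X_{01},X_{11}$ be the images of the corners of a square, and let $\nu_T$ be the outer normal of the triangle $X_{00}X_{10}X_{11}$. Then
$$\nu_T\cdot(X_{01}-X_{00})=-\ell^2X\cdot X_{xy}+O(\ell^3)=-\frac{\ell^2xy}{(1+x^2+y^2)^2}+O(\ell^3).$$
The diagonal is reentrant when this number is positive. Every subsequential limit $K$ thus contains the image of $\{xy<0\}$ from each face, which is half of the sphere. The convex hulls of the same nodes give $K=\emptyset$.

## 4. Pointwise estimates for the gradient

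From now on Assumptions 2.2 and 2.3 hold, and we omit the index $n$ from $\ell$, $h$ and $\mu$. In the three lemmas below, $\|q\|_Q\le1$, $u_n=S_nq$ and $u=Sq$. The constants do not depend on $q$. We write $\tilde u$ for the image of $u$ under a fixed bounded extension operator $W^{2,r}(\Omega)\to W^{2,r}(\mathbb R^2)$, and set
$$\|g\|_{y,\rho}=\rho^{-1}\|g\|_{L^2(B(y,\rho)\cap\Omega_n)},\qquad \xi=|\log\ell|^{-1/2}+\mu^{1/2}.$$
Note that $\xi\to0$.

The usual logarithmic factors in pointwise estimates must be avoided here, since $|\log h|$ may be of order $1/\ell$ or larger. We begin at the scale $\ell$, using a variant of hole filling [15].

**Lemma 4.1.** *We have $\|\nabla(u_n-u)\|\le c\ell$, and $\|\nabla u_n-\nabla\tilde u(y)\|_{y,\ell}\le c\xi$ for all $y\in\overline\Omega_n$.*

*Proof.* Let $b=\tilde u\,(1-\ell^{-2}\operatorname{dist}(\cdot,\partial\Omega_n))^+$. This function is supported in a strip of width $O(\ell^2)$ on which $|\tilde u|\le c\ell^2$. Hence $|\nabla b|\le c$. Let $w\in V_n$ be the Scott-Zhang interpolant [13] of $\tilde u-b\in H^1_0(\Omega_n)$. We use its local approximation property for $\tilde u$ and its local $H^1$ stability for $b$. With $\alpha=\min(\beta,1/2)$, this gives
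$$\|\nabla(\tilde u-w)\|_{L^2(B(y,\rho)\cap\Omega_n)}\le c\ell\rho^\alpha\qquad\text{for }c_0\ell\le\rho\le\operatorname{diam}D. \tag{4.1}$$

For $e=u_n-w$ and $\varphi\in V_n$ we have
$$(\nabla e,\nabla\varphi)=\int_{\Omega_n\setminus\Omega}(q+\Delta\tilde u)\varphi\,dx+(\nabla(\tilde u-w),\nabla\varphi).$$
Friedrichs' inequality in the boundary strip bounds the integral by $c\ell^2\|\nabla\varphi\|$. Therefore
$$|(\nabla e,\nabla\varphi)|\le c\ell\rho^\alpha\|\nabla\varphi\|\qquad\text{if }\operatorname{supp}\varphi\subset\overline{B(y,\rho)},\quad\rho\ge c_0\ell. \tag{4.2}$$
In particular $\|\nabla e\|\le c\ell$. Since $|\Omega\triangle\Omega_n|\le c\ell^2$, the first assertion follows.

Consider the disjoint annuli $A=B(y,8\rho)\setminus B(y,\rho)$ with $\rho=8^jc_0\ell\le\ell^{1/2}$, $j\ge0$. Their number is of order $|\log\ell|$, so one of them satisfies
$$Y:=\|\nabla e\|_{L^2(A)}\le c\ell|\log\ell|^{-1/2}.$$
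Let $\overline e$ be the mean of $e$ over $A$ if $B(y,5\rho)\subset\Omega_n$, and zero otherwise. In the second case $e$ vanishes on a fixed fraction of $A$. In both cases Poincaré's inequality gives $\|e-\overline e\|_{L^2(A)}\le c\rho Y$.

Take a cutoff $\eta$ which equals one on $B(y,2\rho)$, vanishes outside $B(y,3\rho)$, and satisfies $|\nabla^j\eta|\le c\rho^{-j}$. All triangles have diameter at most $\rho$. Thus $\varphi=I_n(\eta(e-\overline e))$ belongs to $V_n$, is supported in $\overline{B(y,4\rho)}$, and equals $e-\overline e$ on $B(y,\rho)$. By (2.5), $\|\nabla\varphi\|_{L^2(A)}\le cY$. For $X=\|\nabla e\|_{L^2(B(y,\rho))}$, estimate (4.2) yields
$$X^2\le cY^2+c\ell\rho^\alpha(X+Y).$$
Hence $X\le c\ell\xi$. The second assertion now follows from (4.1) and the Hölder continuity of $\nabla\tilde u$. □

Below the scale $\ell$ we use a Campanato iteration based on compactness, in the manner of [1]. Campanato estimates for finite elements were developed in [7]. The point here is to compare with the exact corner function, whose interpolation error carries the small factor $|\lambda_a-1|$.

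Call $B(y,\rho)$ *admissible* in either of the following cases.

- $B(y,2\rho)\subset\Omega_n$. Then we put $\lambda=1$ and let $\mathcal M$ be the space of affine functions.
- $y\in\partial\Omega_n$, and $B(y,2\rho)\cap\Omega_n$ is a sector $0<\arg z<\omega$ in a complex coordinate centered at $y$. Then we put $\lambda=\pi/\omega$, $s=\operatorname{Im}z^\lambda$ and $\mathcal M=\mathbb Rs$.

**Lemma 4.2.** *There are $\theta,\zeta_0\in(0,1/4)$ with the following property. Let $B(y,\rho)$ be admissible, and let all triangles meeting it have diameter at most $\zeta\rho$, where $\zeta\le\zeta_0$. For $p\in\mathcal M$ put*
$$E=\|\nabla(u_n-p)\|_{y,\rho},\qquad R=\rho^\beta+|\lambda-1|\,\zeta^{1/2}\|\nabla p\|_{y,\rho}.$$
*Then there is $p'\in\mathcal M$ such that*
$$\|\nabla(u_n-p')\|_{y,\theta\rho}\le\tfrac14E+cR,\qquad \|\nabla(p'-p)\|_{y,\rho}\le c(E+R).$$

*Proof.* Replacing $u_n$ by $u_n(y+\rho\,\cdot)/\rho$, and likewise $p$, we work on the unit ball $B_1$ with a right hand side of $L^r$ norm at most $\rho^\beta$. We have $|\nabla^2s|\le c|\lambda-1||z|^{\lambda-2}$ and
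$$\|\nabla(p-I_np)\|_{L^2(T)}\le c\operatorname{diam}(T)^{1/2}\|\nabla^2p\|_{L^{4/3}(T)}.$$
Since $\lambda$ is close to one, summation gives $\|\nabla(p-I_np)\|_{0,1}\le cR$. As $p$ is harmonic, $v=u_n-I_np$ satisfies
$$|(\nabla v,\nabla\varphi)|\le R'\|\nabla\varphi\|\qquad\text{for }\varphi\in V_n\text{ supported in }B_1, \tag{4.3}$$
with $R'=cR$.

Choose $\theta$ so that every harmonic function $U$ on $B_1$ satisfies
$$\theta^{-1}\|\nabla U-\nabla U(0)\|_{L^2(B_\theta)}\le\tfrac18\|\nabla U\|_{L^2(B_1)}.$$
We claim that, if $\zeta$ and $|\lambda-1|$ are small, then (4.3) implies
$$\min_{\hat p\in\mathcal M}\|\nabla(v-\hat p)\|_{0,\theta}\le\tfrac14\|\nabla v\|_{0,1}+cR' \tag{4.4}$$
for every piecewise linear $v$ (every $v\in H^1$ if $h=0$) that vanishes on the part of the boundary inside $B_1$.

Otherwise there are $v_k$ with $\|\nabla v_k\|_{0,1}=1$, $\zeta_k\to0$, $\lambda_k\to1$ and $R_k'\to0$, for which the left hand side exceeds $1/4$. In the interior case, subtract the mean. In the boundary case, extend by zero and rotate so that the sectors tend to the upper half disc. A subsequence converges weakly in $H^1(B_1)$, and strongly in $L^2(B_1)$, to some $U$. Testing (4.3) with interpolants of smooth functions shows that $U$ is harmonic in the disc or in the upper half disc, respectively. In the latter case $U$ vanishes on the lower half.

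Let $0\le\eta\in C_c^\infty(B_1)$ equal one on $B_{1/2}$. Testing with $I_n(\eta v_k)$ and using (2.5), we get
$$\int\eta|\nabla v_k|^2=-\int v_k\nabla v_k\cdot\nabla\eta+o(1)\ \longrightarrow\ -\int U\nabla U\cdot\nabla\eta=\int\eta|\nabla U|^2.$$
Thus the gradients converge strongly on $B_{1/2}$. In the interior case, let $\hat p$ be the linear part of $U$ at $0$. In the boundary case, the odd reflection of $U$ has a linear part $bx_2$, and we take $\hat p=b\operatorname{Im}z^{\lambda_k}$. In both cases the upper limit of the left hand side of (4.4) is at most $1/8$. This contradiction proves (4.4).

With a minimizer $\hat p$ in (4.4), the function $p'=p+\hat p$ satisfies the first estimate of the lemma. The second follows from the triangle inequality on $B_\theta$ and the homogeneity of $\nabla(p'-p)$. □

We put $L=2c_0/\zeta_0$. The next lemma converts averages into point values.

**Lemma 4.3.** *Let $x\in\Omega_n$ lie on no mesh edge, and let $0<\rho\le\frac14\min(\ell,\ h+\operatorname{dist}(x,\mathcal V_n))$. Then, for every $g\in\mathbb R^2$,*
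$$|\nabla u_n(x)-g|\le cG,\qquad G:=\|\nabla u_n-g\|_{x,\rho}+\rho^\beta.$$

*Proof.* Let $\sigma=\sigma_n(x)$. It suffices to prove
$$\|\nabla u_n-g\|_{x,t}\le cG\qquad\text{for all }t>0\text{ with }\min(\sigma,\rho)\le t\le\rho. \tag{4.5}$$
Indeed, for $t=\min(\sigma,\rho)>0$ the triangle containing $x$ covers a fixed fraction of $B(x,t)$. If $\sigma=0$, we let $t\to0$.

For $\rho\le\sigma$, (4.5) is trivial. Otherwise $\rho>h$, so $B(x,3\rho)$ contains no vertex and $B(x,\rho)$ meets at most one side of $\Omega_n$.

If $t\ge\max(L\sigma,|y-x|)$, the triangles meeting $B(y,t)$ have diameter at most $c_0(\sigma+2\mu t)\le\zeta_0t$. Suppose that $B(y,t_0)$ is admissible with $\lambda=1$, and let $p\in\mathcal M$. We iterate Lemma 4.2, in which now $R=t^\beta$ at radius $t$, and sum the geometric series. This gives
$$\|\nabla(u_n-p)\|_{y,t}\le c\big(\|\nabla(u_n-p)\|_{y,t_0}+t_0^\beta\big)\qquad\text{for }\max(\sigma,|y-x|)\le t\le t_0. \tag{4.6}$$
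Here and below, shrinking a radius by a bounded factor only changes the constant.

Let $d=\operatorname{dist}(x,\partial\Omega_n)$. If $d\ge\rho/8$, apply (4.6) with $y=x$, $t_0=\rho/16$ and $\nabla p=g$.

If $d<\rho/8$, let $y$ be the nearest boundary point and $t_0=\rho/4$. The function $u_n$ vanishes on the diameter of the half disc $B(y,t_0)\cap\Omega_n$. The trace and Poincaré inequalities therefore bound the tangential component of $g$ by $cG$. So there is $p\in\mathcal M$ with $|\nabla p-g|\le cG$. Since $B(x,t)\subset B(y,2t)$ for $t\ge d$, (4.6) yields (4.5) for $t\ge\max(\sigma,d)$. If $d>\sigma$, a second application of (4.6), with center $x$, $t_0=d/2$ and $\nabla p=g$, covers the remaining radii. □

For $x\in\Omega_n$, let $a$ be a nearest vertex and define the amplification factor
$$m_n(x)=\min\Big(1,\frac{h+|x-a|}{\ell}\Big)^{\lambda_a-1}.$$

**Theorem 4.1.** *Let Assumptions 2.2 and 2.3 hold, and let $n$ be large. Then, for every $q\in Q$ with $u=Sq$, and almost every $x\in\Omega_n$,*
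$$|\nabla S_nq(x)-m_n(x)\nabla\tilde u(x)|\le c\,\xi\,\big(1+m_n(x)^{3/2}\big)\|q\|_Q.$$

*Proof.* We may assume $\|q\|_Q\le1$. Fix a vertex $a$, and put $\lambda=\lambda_a$, $\rho_k=\theta^k\ell/4$ and $M_k=(\rho_k/\ell)^{\lambda-1}$. The balls $B(a,\rho_k)$ are admissible. We have $|\nabla s|=\lambda|z|^{\lambda-1}$, and the direction of $\nabla s$ differs from $-\nu(a)$ by $O(\ell)$. Hence
$$\|\ell^{1-\lambda}\nabla s+M_k\nu(a)\|_{a,\rho_k}\le c\ell M_k. \tag{4.7}$$

Starting from $b_0=-\partial_\nu u(a)$, we construct $p_k=b_k\ell^{1-\lambda}s$ and set $E_k=M_k^{-1}\|\nabla(u_n-p_k)\|_{a,\rho_k}$. Lemma 4.1 and (4.7) give $E_0\le c\xi$. As long as $\rho_k\ge Lh$, Lemma 4.2 applies with $\zeta=c_0(h/\rho_k+\mu)$ and defines $p_{k+1}$. Since $M_k/M_{k+1}\le2$, we obtain
$$E_{k+1}\le\tfrac12E_k+cR_k,\qquad |b_{k+1}-b_k|\le c(E_k+R_k),$$
where
$$R_k=\rho_k^\beta/M_k+w_k|b_k|,\qquad w_k=|\lambda-1|(h/\rho_k+\mu)^{1/2}.$$

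We have $\sum_k\rho_k^\beta/M_k\le c\ell^\beta$. For every index $k$ reached by the construction, we also have
$$W_k:=\sum_{j<k}w_j\le c\ell+\mu^{1/2}|\lambda-1|k\le c\xi(1+|\log M_k|).$$
Sum the two recursions and use $|b_0|\le c$. For $X_k=E_k+|b_k-b_0|$ this gives
$$X_k\le c(\xi+W_k)+c\sum_{j<k}w_jX_j.$$
Because $\xi$ is small, the discrete Gronwall inequality yields
$$X_k\le c(\xi+W_k)e^{cW_k}\le c\xi\, e^{|\log M_k|/2}.$$
Together with (4.7) and $\nabla u(a)=-b_0\nu(a)$, this shows
$$\|\nabla u_n-M_k\nabla u(a)\|_{a,\rho_k}\le cM_k(X_k+\ell)\le c\xi(1+M_k^{3/2}). \tag{4.8}$$

Now let $a$ be the vertex nearest to $x$, and put $\rho=h+|x-a|$. If $\rho\ge\ell/8$, then $m_n(x)=1+O(\ell)$. The assertion follows from Lemma 4.1 and from Lemma 4.3 with radius $\ell/32$ and $g=\nabla\tilde u(x)$.

If $\rho<\ell/8$, take the largest index $k$ reached for which $\rho_k\ge2\rho$. Either $\rho_{k+1}<2\rho$ or $\rho_k<Lh$, so $\rho_k\le c\rho$. Thus $M_k=m_n(x)(1+O(\ell))$ and $B(x,\rho/4)\subset B(a,\rho_k)$. Apply Lemma 4.3 with radius $\rho/4$ and $g=M_k\nabla u(a)$. The assertion follows from (4.8) and $|\nabla u(a)-\nabla\tilde u(x)|\le c\ell^\beta$. □

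## 5. Analysis of the full discretization

The mesh limits the amplification at the distance $h_n$ from a corner. The penalty tolerates violations on sets of diameter much smaller than $\gamma_n^{-1/2}$. The relevant length is therefore
$$\varepsilon_n=\max(h_n,\gamma_n^{-1/2}),$$
and we put $\log(1/0)=\infty$.

**Theorem 5.1.** *Let Assumptions 2.2 and 2.3 hold, let $\gamma_n\to\infty$ in $(0,\infty]$, and suppose that*
$$\ell_n\log(1/\varepsilon_n)\to\tau\in[0,\infty].$$
*Then (2.4) converges to $(P_{\psi_\tau})$, that is, to the original problem with the additional constraint*
$$|\partial_\nu u|\le\psi_\tau:=\exp\Big(-\frac{\tau\kappa^-}{\pi}\Big)\qquad\text{on }\Gamma.$$
*Here $\psi_\infty=0$ where $\kappa<0$, and $\psi_\infty=1$ elsewhere.*

*Proof.* We verify the conditions of Lemma 2.3. Condition (a) follows from Lemma 4.1 and the compactness of $S$.

*Condition (b).* Let $q_n\rightharpoonup q$ with $\Phi_n(q_n)$ bounded, and put $u=Sq$. From (a) and $\gamma_n\to\infty$ we get $|\nabla u|\le1$. Suppose that the boundary constraint fails at $x_0\in\Gamma$. Then $\kappa(x_0)<0$, and there is $0<t<\tau$ with
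$$e^{t\kappa^-(x_0)/\pi}|\nabla u(x_0)|>1.$$
Choose vertices $a_n\to x_0$ and put $\rho_n=e^{-t/\ell}$. Then $\varepsilon_n/\rho_n\to0$ and $\rho_n/\ell\to0$. By (2.2), $m_n\to e^{t\kappa^-(x_0)/\pi}$ uniformly on
$$A_n=\{x\in\Omega_n:\rho_n<|x-a_n|<2\rho_n\}.$$
The extensions of $Sq_n$ converge to $\tilde u$ in $C^1(\overline D)$. Theorem 4.1 therefore gives $|\nabla S_nq_n|\ge1+\delta$ on $A_n$ for some fixed $\delta>0$. If $\gamma_n=\infty$, then $\Phi_n(q_n)=\infty$. Otherwise
$$\Phi_n(q_n)\ge c^{-1}\gamma_n\rho_n^2\ge c^{-1}(\rho_n/\varepsilon_n)^2\to\infty.$$
Both alternatives contradict the boundedness of $\Phi_n(q_n)$.

*Condition (c) for $\tau<\infty$.* Let $q=b\,\overline q_{\psi_\tau}$ with $0<b<1$, and put $u=Sq$. We show that $\Phi_n(q)\to0$. Choose $t>\tau$ with $b\exp((t-\tau)\max_\Gamma\kappa^-/\pi)<1$. For $\rho_n=e^{-t/\ell}$ we now have
$$\rho_n/\varepsilon_n=\exp\big(-(t-\tau+o(1))/\ell\big). \tag{5.1}$$

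Consider first the points $x$ whose nearest vertex $a$ satisfies $h+|x-a|\ge\rho_n$. There (2.2) gives $m_n(x)\le e^{t\kappa^-(a)/\pi}+o(1)$, and $m_n(x)=1$ unless $|x-a|<\ell$. We also know that $\|\nabla u\|_\infty\le b$ and $|\nabla u(a)|\le b\psi_\tau(a)$. By Theorem 4.1, $|\nabla S_nq|<1$ almost everywhere on this set for large $n$. In particular $\Phi_n(q)=0$ if $h\ge\rho_n$.

If $h<\rho_n$, then (5.1) implies $\varepsilon_n=\gamma_n^{-1/2}$. The constraint can only be violated in $O(1/\ell)$ sectors of radius $\rho_n$. On these, Theorem 4.1 gives $|\nabla S_nq|^2\le c|x-a|^{-c\ell}$. Hence, by (5.1),
$$\Phi_n(q)\le c\gamma_n\ell^{-1}\rho_n^{2-c\ell}=ce^{ct}\ell^{-1}(\rho_n/\varepsilon_n)^2\to0.$$

*Condition (c) for $\tau=\infty$.* By continuity of $\partial_\nu u$, problem $(P_{\psi_\infty})$ coincides with $(P_{\psi_K})$ for the set $K$ in (2.3). Take $q$ as in Lemma 2.2, put $u=Sq$ and $v_n=S_nq$, and choose $\eta$ as in (3.2).

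On every compact set disjoint from $K$ we eventually have $m_n\le1$. Theorem 4.1 then gives $|\nabla v_n|\le|\nabla\tilde u|+o(1)$ there. Together with (a), this shows that $v_n\to u$ locally uniformly outside $K$. Let $U_n$ be the union of the triangles meeting $\operatorname{supp}\nabla\eta$, or $U_n=\Omega_n\cap\operatorname{supp}\nabla\eta$ if $h=0$. It follows that
$$\chi_n:=\|v_n\|_{L^\infty(U_n)}+\|\nabla v_n\|_{L^\infty(U_n)}\to0.$$

Put $u_n=I_n(\eta v_n)\in V_n$. By (2.5), $|\nabla(u_n-\eta v_n)|\le c\chi_n\operatorname{diam}T$ on each triangle $T$. Hence $\|\nabla u_n\|_\infty<1$ for large $n$.

It remains to find a control for $u_n$. For $\varphi\in V_n$ we have $(\nabla v_n,\nabla I_n(\eta\varphi))=(q,\varphi)$, since $\eta=1$ near $\operatorname{supp}q$. Integration by parts thus gives
$$
\begin{aligned}
(\nabla u_n,\nabla\varphi)-(q,\varphi)={}&(\nabla(u_n-\eta v_n),\nabla\varphi)+\big(\nabla v_n,\nabla(\eta\varphi-I_n(\eta\varphi))\big)\\
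&-(2\nabla\eta\cdot\nabla v_n+v_n\Delta\eta,\varphi).
\end{aligned}
$$
All three integrands vanish outside $U_n$. By (2.5) and elementwise inverse estimates, each term is bounded by $c\chi_n\|\varphi\|_{L^1}$. For $h=0$ the first two terms are absent. By the Hahn-Banach theorem, the right hand side equals $(g_n,\varphi)$ for some $g_n$ with $\|g_n\|_\infty\le c\chi_n$. Then $q_n=q+g_n$ satisfies $S_nq_n=u_n$, $q_n\to q$ and $\Phi_n(q_n)=0$. □

The theorem gives an exact condition on the coupling of the parameters.

**Corollary 5.1.** *Let Assumptions 2.2 and 2.3 hold, and let $\gamma_n\to\infty$. If $\Omega$ is convex, then (2.4) converges to $(P_1)$. If $\Omega$ is not convex, then (2.4) converges to $(P_1)$ for every $u^d$ if and only if*
$$\ell_n\log(1/\varepsilon_n)\to0.$$
*In the nonconvex case, any two values $\tau<\tau'$ give different limit solutions for some $u^d$.*

*Proof.* By Theorem 5.1 and a subsequence argument, it suffices to prove the last statement. Let $\kappa(x_0)<0$. Choose a smooth function $\phi$ with $0\le\phi<1$ on $\overline\Omega$, $\phi<\psi_\tau$ on $\Gamma$, and $\phi(x_0)>\psi_{\tau'}(x_0)$. Choose $P\in C_c^\infty([0,1))$ with $P(0)=0$, $P'(0)=1$ and $|P'|\le1$. For small $\delta$, the function $u=\delta\phi\,P(\operatorname{dist}(\cdot,\Gamma)/\delta)$ satisfies
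$$\|\nabla u\|_\infty<1,\qquad |\partial_\nu u|<\psi_\tau\text{ on }\Gamma,\qquad |\partial_\nu u(x_0)|>\psi_{\tau'}(x_0).$$
These inequalities persist for the state of a control from Lemma 2.1 that is close enough to $-\Delta u$. For the corresponding $u^d$, this control solves $(P_{\psi_\tau})$ and is infeasible for $(P_{\psi_{\tau'}})$. □

**Remark 5.1.** The usual method has $h_n\sim\ell_n$ and converges to the correct solution, even when the exact solutions on its computational domains do not. This is possible because it does not enforce the hidden conditions. If they are imposed on the controls, as in the semi discretization [17, (2.9)], then Lemma 3.2 forces $\partial_\nu u=0$ on $K$ for every weak limit, whatever the mesh.

**Remark 5.2.** On quasi-uniform meshes, $\tau>0$ requires exponentially many elements. On graded meshes it does not. For $0<\tau<\infty$, take $\gamma_n=\infty$, $\ell_n\le\mu_n\to0$, $H_n=\mu_n\ell_n$ and $h_n=H_ne^{-\tau/\ell_n}$. The number of triangles is then at most
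$$c\int_{\Omega_n}\sigma_n^{-2}\,dx\le cH_n^{-2}+c\,\ell_n^{-1}\mu_n^{-2}\log(1+H_n/h_n)\le c(1+\tau)H_n^{-2}.$$
Thus corner refinement that multiplies the number of elements by a bounded factor can move the limit from $(P_1)$ to $(P_{\psi_\tau})$.
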